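\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algorithmic}
\usepackage[colorlinks=true]{hyperref}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\X}{\mathcal X}
\newcommand{\Hk}{\mathcal H_k}
\newcommand{\E}{\mathbb E}
\newcommand{\Prob}{\mathbb P}
\newcommand{\R}{\mathbb R}
\newcommand{\Xt}{\widetilde X}
\newcommand{\Nul}{\mathcal N}

\title{Sharp Convergence Rates for Noise-Free Bayesian Optimization\\ via Random Exploration}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper determines the first two terms in the exponent of the minimax regret of noise-free Bayesian optimization with a squared exponential kernel, and shows that random exploration attains them. On the unit cube in $\R^d$ with lengthscale $\ell$, the minimax simple regret after $N$ evaluations is
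\[
\left(\frac{\Gamma+o(1)}{\sqrt m}\right)^{m},\qquad m=(d!\,N)^{1/d},\qquad
\Gamma=\frac1{4\ell}\exp\Bigl(\frac12\sum_{j=1}^d\frac1j\Bigr),
\]
for deterministic and randomized strategies alike. Earlier regret bounds left the leading constant in the exponent undetermined, and the corresponding lower bound covered only deterministic strategies. The EXPLOIT+ and GP-UCB+ algorithms of Kim and Sanz-Alonso attain this rate (in expectation for $d\ge2$, with high probability for all $d$) when they explore with slowly growing batches of arcsine-distributed points. For Mat\'ern kernels of any smoothness $\nu>0$, we prove that the $t$-th iterate of the unmodified EXPLOIT+ algorithm has expected regret $\mathcal O(t^{-\nu/d})$. This is the minimax rate, without the logarithmic loss incurred by the fill-distance of random points.
\end{abstract}

\section{Introduction}
Gaussian process surrogates are a standard tool for optimizing functions that are costly to evaluate \cite{jones,srinivas}. When the objective is the output of a deterministic computation, the surrogate interpolates the data, and the attainable convergence rates are much faster than with noisy data. How much faster depends on the kernel and on where the objective is queried.

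Kim and Sanz-Alonso \cite{kim} proposed to pair each query selected by an acquisition function with a query drawn at random. Their main theorem states that the $t$-th iterates of the resulting algorithms, GP-UCB+ and EXPLOIT+, have expected regret
\begin{equation}\label{eq:old}
\mathcal O\bigl(t^{-\nu/d+\varepsilon}\bigr)\qquad\text{and}\qquad
\mathcal O\bigl(\exp(-Ct^{1/d-\varepsilon})\bigr)
\end{equation}
for Mat\'ern and squared exponential kernels, respectively. Better guarantees have since been found for other algorithms. The strongest we know of are due to Vazquez and Petit \cite{vp}: the best of $N$ points selected by expected improvement has regret $\mathcal O(N^{-\nu/d})$ and $\mathcal O(\exp(-cN^{1/d}\log N))$, for some $c>0$. The first rate is optimal. The second is optimal among deterministic strategies up to the value of $c$, which determines the minimax regret only up to raising it to a power.

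This paper closes that gap. We identify the optimal constant $c=(d!)^{1/d}/(2d)$ and the next term in the exponent, which carries the dependence on the lengthscale. We prove that no randomized strategy does better, and that random exploration suffices to attain both terms. We also remove the factor $t^\varepsilon$ from the Mat\'ern bound in \eqref{eq:old}. In both cases, the improvement comes from analyzing random points without using their fill-distance.

\subsection{Main Contributions}
\begin{itemize}
\item For squared exponential kernels, Theorem \ref{thm:se} improves \eqref{eq:old} to
\[
\exp\Bigl(-\Bigl(\tfrac{(d!)^{1/d}}{2d}-o(1)\Bigr)t^{1/d}\log t\Bigr)
\]
for the unmodified algorithms and any exploration distribution with a density. For the arcsine distribution, it also gives the second term in the exponent.
\item Theorem \ref{thm:minimax} gives a lower bound for all adaptive randomized strategies and determines the minimax regret up to a factor $\exp(o(N^{1/d}))$. By Corollary \ref{cor:opt}, batched random exploration attains it, with all evaluations counted.
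\item For Mat\'ern kernels, Theorem \ref{thm:matern} gives the rate $t^{-\nu/d}$ for every iterate of EXPLOIT+, in all moments. GP-UCB+ attains this rate in simple regret for arbitrary bounded weights. Neither algorithm needs a bound on the norm of the objective.
\end{itemize}

\subsection{Outline}
Section \ref{sec:prelim} describes the setting and the algorithms, and Section \ref{sec:related} discusses earlier work. Section \ref{sec:main} states our results, first for the surrogates and then for the regret. Section \ref{sec:concl} concludes. All proofs are in Appendix \ref{app}.

\section{Preliminaries}\label{sec:prelim}
\subsection{Problem Statement}
The goal is to maximize a function $f$ on a hypercube $\X\subset\R^d$ using exact evaluations. Translating and rescaling the lengthscale, we take $\X=[-\frac12,\frac12]^d$. The objective is a fixed element of the reproducing kernel Hilbert space $\Hk$ of a known kernel $k$. We write $\|\cdot\|$ and $\langle\cdot,\cdot\rangle$ for the norm and inner product of $\Hk$, and $\|\cdot\|_\infty$ for the supremum norm on $\X$.

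\subsection{Gaussian Processes and Random Exploration}
For a finite set $X\subset\X$, let $\mu_X$ and $\sigma_X$ be the posterior mean and standard deviation under the prior $\mathcal{GP}(0,k)$, given the values of $f$ on $X$. Let $\Nul_X=\{v\in\Hk:v|_X=0\}$. It is classical \cite{kanagawa,wendland} that $f-\mu_X$ is the orthogonal projection of $f$ onto $\Nul_X$, and that
\begin{equation}\label{eq:power}
\sigma_X(x)=\sup\{|v(x)|:v\in\Nul_X,\ \|v\|\le1\}.
\end{equation}
Hence $|f-\mu_X|\le\|f\|\sigma_X$, and enlarging $X$ cannot increase $\sigma_X$.

Algorithm \ref{alg} is GP-UCB+, and its special case $\beta_t\equiv0$ is EXPLOIT+. The original algorithms have $b_t\equiv1$; bounded batches are also suggested in \cite{kim}. Maximizers are selected by any measurable rule.

\begin{algorithm}[htp]
\caption{GP-UCB+ and EXPLOIT+ \cite{kim}, with exploration batches.}\label{alg}
\begin{algorithmic}[1]
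\STATE \textbf{Input:} Kernel $k$; finite initial design $X_0$; distribution $P$ on $\X$; deterministic weights $\beta_t\in[0,\bar\beta]$ and batch sizes $b_t\ge1$.
\FOR{$t=1,2,\ldots$}
\STATE Choose $x_t\in\arg\max_{x\in\X}\ \mu_{X_{t-1}}(x)+\beta_t^{1/2}\sigma_{X_{t-1}}(x)$.
\STATE Draw $b_t$ new independent points from $P$.
\STATE Evaluate $f$ at these points and at $x_t$, and add them all to $X_{t-1}$ to form $X_t$.
\ENDFOR
\end{algorithmic}
\end{algorithm}

Let $\Xt_n=\{\tilde x_1,\dots,\tilde x_n\}$ be the first $n$ random points. When $x_t$ is chosen, $n_t=b_1+\dots+b_{t-1}$ of them are available. The number of evaluations up to and including $x_t$ is $N_t=\#X_0+t+n_t$. For the original algorithms, $n_t=t-1$.

The \emph{arcsine distribution} $P_*$ is the law of $\frac12(\cos\theta_1,\dots,\cos\theta_d)$ for independent uniform angles $\theta_i$. Its density is at least $(2/\pi)^d$.

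\subsection{Performance Metric}
With $f^*=\max_\X f$, the instantaneous regret is $r_t=f^*-f(x_t)$ and the simple regret is $S_T=\min_{t\le T}r_t$. The benchmark for both is the \emph{minimax regret}
\[
\mathcal R_N(B)=\inf\ \sup_{\|f\|\le B}\E\bigl[f^*-f(\hat x)\bigr].
\]
The infimum is over all measurable, possibly randomized strategies that make $N$ adaptive queries in $\X$ and then recommend any point $\hat x\in\X$.

\subsection{Choice of Kernel}
We normalize $k(x,x)=1$. The \emph{Mat\'ern kernel} with smoothness $\nu>0$ and lengthscale $\ell>0$ is the stationary kernel with spectral density proportional to $(2\nu/\ell^2+|\xi|^2)^{-\nu-d/2}$. The \emph{squared exponential kernel} is $k(x,y)=\exp(-|x-y|^2/(2\ell^2))$. For the latter, we set
\begin{equation}\label{eq:rho}
m_n=(d!\,n)^{1/d},\qquad
\Gamma=\frac1{4\ell}\exp\Bigl(\frac12\sum_{j=1}^d\frac1j\Bigr),\qquad
\varrho(n)=\Bigl(\frac{\Gamma}{\sqrt{m_n}}\Bigr)^{m_n}.
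\end{equation}
Equivalently,
\[
-\log\varrho(n)=\frac{(d!)^{1/d}}{2d}\,n^{1/d}\log n+(d!)^{1/d}\Bigl(\frac{\log d!}{2d}-\log\Gamma\Bigr)n^{1/d}.
\]
The dimension and the kernel are fixed throughout. All $o(\cdot)$ terms are deterministic and independent of $f$.

\section{Related Work}\label{sec:related}
\subsection{Existing Regret Bounds: Mat\'ern Kernels}
Bull \cite{bull} proved that $\mathcal R_N(B)=\Theta(N^{-\nu/d})$, and that expected improvement interspersed with random queries attains this rate up to logarithms. Bounds with logarithmic losses are also known for maximum variance reduction \cite{it} and GP-UCB \cite{iwazaki}. The exact rate holds for the best query of expected improvement \cite{vp} and of capped Thompson sampling \cite{wang}. For cumulative regret, which we do not study, see \cite{iwazaki,liu}.

For EXPLOIT+, it is noted in \cite{kim} that the exact rate follows if the random points are replaced by quasi-uniform ones. With independent points, the analysis in \cite{kim} and its recent extension to Nystr\"om surrogates \cite{ksy} use the fill-distance. That quantity is of order $(\log n/n)^{1/d}$, so this approach cannot give better than $(\log t/t)^{\nu/d}$.

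\subsection{Existing Regret Bounds: Squared Exponential Kernels}
For GP-UCB, \cite{iwazaki} gives simple regret $\mathcal O(\sqrt N\exp(-cN^{1/(d+1)}))$. The upper and lower bounds in \cite{vp} have the form $\exp(-cN^{1/d}\log N)$, with constants that are not matched, and the lower bound is for deterministic strategies. In one dimension, Karvonen and Suzuki \cite{ks} determined the minimal worst-case error of uniform approximation up to a subexponential factor. Their rate agrees with $\varrho(n)$ for $d=1$, so the deterministic one-dimensional case of Theorem \ref{thm:minimax} is essentially theirs. We follow them in working with weighted polynomials.

\subsection{Approximation from Random Points}
Krieg and Sonnleitner \cite{krieg} analyzed Sobolev approximation through the local density of a design in place of its fill-distance, an idea that we adopt. Krieg, Novak, and Sonnleitner \cite{kns} showed that independent samples allow uniform recovery of a fixed function in an $L^2$-Sobolev space with no logarithmic loss, using an estimator built for that purpose. We need such a bound for the Gaussian process posterior mean, which is nonlocal and also interpolates at adaptively chosen points.

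Our proofs also borrow the hole-filling technique of Widman \cite{widman}, the union bound behind sample compression and scenario optimization \cite{floyd,calafiore}, the Mahler measure \cite{mahler}, and the use of Gaussian priors to bound randomized algorithms from below \cite{heinrich}.

\section{Sharp Rates with Random Exploration}\label{sec:main}
\subsection{How Well Do Random Points Explore?}
For squared exponential kernels, the posterior variance depends on how large a space of polynomials the design determines stably. The proof of our first result shows that $n$ random points determine a space of dimension $(1-o(1))n$, so that almost no point is wasted.

\begin{proposition}\label{prop:se}
Let $k$ be a squared exponential kernel. The following hold as $n\to\infty$.
\begin{enumerate}
\item[(i)] If $P$ has a Lebesgue density, then $\E\|\sigma_{\Xt_n}\|_\infty\le\varrho(n)^{1-o(1)}$.
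\item[(ii)] If $P=P_*$, then $\|\sigma_{\Xt_n}\|_\infty\le\varrho(n)e^{o(m_n)}$ with probability at least $1-\exp(-n^{3/4})$. For $d\ge2$, the bound also holds in expectation.
\end{enumerate}
\end{proposition}

For Mat\'ern kernels, the posterior variance is large in the few large holes of a random design. We show, however, that the error in a hole depends mainly on the part of the norm of $f$ located nearby. A fixed objective is unlikely to have much of its norm near the largest holes.

\begin{proposition}\label{prop:matern}
Let $k$ be a Mat\'ern kernel, let $P$ have a density bounded below by $c_P>0$, and let $f\in\Hk$. For each $n\ge1$ there is a random variable $Z_n$, determined by $f$ and $\Xt_n$, such that
\[
\|f-\mu_X\|_\infty\le Z_n\quad\text{for every finite $X$ with }\Xt_n\subset X\subset\X,
\]
and $(\E Z_n^p)^{1/p}\le C\|f\|(p/n)^{\nu/d}$ for all $p\ge1$. The constant $C$ depends only on $d,\nu,\ell,c_P$.
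\end{proposition}

\subsection{Regret Bounds: Squared Exponential Kernels}
\begin{theorem}\label{thm:se}
Let $k$ be a squared exponential kernel, let $f\in\Hk$, and put $A=2\|f\|+\bar\beta^{1/2}$. Algorithm \ref{alg} satisfies the following as $t\to\infty$.
\begin{enumerate}
\item[(i)] If $P$ has a Lebesgue density, then
\[
\E[r_t]\le A\exp\Bigl(-\Bigl(\frac{(d!)^{1/d}}{2d}-o(1)\Bigr)n_t^{1/d}\log n_t\Bigr).
\]
\item[(ii)] If $P=P_*$, then, with probability at least $1-\exp(-n_t^{3/4})$,
\[
r_t\le A\,\varrho(n_t)\exp\bigl(o(n_t^{1/d})\bigr).
\]
For $d\ge2$, this bound also holds for $\E[r_t]$.
\end{enumerate}
\end{theorem}

The next theorem shows that neither term in $\log\varrho$ can be improved.

\begin{theorem}\label{thm:minimax}
Let $k$ be a squared exponential kernel and let $B>0$. For every $d\ge1$, as $N\to\infty$,
\[
\mathcal R_N(B)=B\,\varrho(N)\exp\bigl(o(N^{1/d})\bigr).
\]
The upper bound is attained by a deterministic strategy with nonadaptive queries. Moreover, for large $N$, every randomized adaptive strategy has an objective with $\|f\|\le B$ on which its regret is at least $B\varrho(N)\exp(-o(N^{1/d}))$ with probability at least $\exp(-C\log^3N)$. Here $C$ and the $o(\cdot)$ terms depend only on $d$ and $\ell$.
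\end{theorem}

With $b_t\equiv1$, only half of the evaluations are random. In terms of $N_t$, the leading constant in Theorem \ref{thm:se} is then $2^{-1/d}$ times the optimal one. Slowly growing batches remove this loss.

\begin{corollary}\label{cor:opt}
Run Algorithm \ref{alg} with a squared exponential kernel, $P=P_*$, and $b_t=\lceil\log^2(t+1)\rceil$. Fix $B>0$, $\bar\beta$, and $X_0$. If $d\ge2$, then
\[
\sup_{\|f\|\le B}\E[r_t]=\mathcal R_{N_t}(B)\exp\bigl(o(N_t^{1/d})\bigr).
\]
For every $d\ge1$ and $\|f\|\le B$, almost surely $r_t\le\mathcal R_{N_t}(B)\exp(o(N_t^{1/d}))$ for all large $t$.
\end{corollary}

\begin{remark}
The usual deterministic lower bound uses an objective that vanishes at all query points. This fails for randomized strategies, since a nonzero element of $\Hk$ is analytic and is almost surely nonzero at a point drawn from a density. We use a Gaussian prior on a space of dimension slightly larger than $N$.
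\end{remark}

\begin{remark}
Proposition \ref{prop:se} also sharpens the squared exponential posterior approximation bound in \cite{kim}. Let $\pi\propto e^f$ and $\pi_X\propto e^{\mu_X}$, and put $\epsilon=\|f-\mu_X\|_\infty$. Then $e^{-\epsilon}\le\sqrt{\pi_X/\pi}\le e^\epsilon$, so the Hellinger distance is at most $\min\{1,e^\epsilon-1\}\le2\epsilon$. For $X\supset\Xt_n$, it is therefore at most $2\|f\|\,\|\sigma_{\Xt_n}\|_\infty$.
\end{remark}

\subsection{Regret Bounds: Mat\'ern Kernels}
\begin{theorem}\label{thm:matern}
Let $k$ be a Mat\'ern kernel with $\nu>0$, let $P$ have a density bounded below by $c_P>0$, and let $f\in\Hk$. The following hold with $C=C(d,\nu,\ell,c_P)$.
\begin{enumerate}
\item[(i)] For all $t\ge2$ and $p\ge1$, EXPLOIT+ satisfies
\[
(\E[r_t^p])^{1/p}\le C\|f\|\,(p/n_t)^{\nu/d}.
\]
\item[(ii)] For all $t\ge2$, GP-UCB+ satisfies $\E[r_t]\le C\bigl(\|f\|+\beta_t^{1/2}\log^{\nu/d}(2n_t)\bigr)n_t^{-\nu/d}$. If $b_t\equiv1$, then also, for all $T\ge1$,
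\[
\E[S_{2T}]\le\frac1T\sum_{t=T+1}^{2T}\E[r_t]\le C\bigl(\|f\|+\bar\beta^{1/2}\bigr)T^{-\nu/d}.
\]
\end{enumerate}
\end{theorem}

\begin{remark}
Since $n_t\ge t-1$, we have $n_t\asymp N_t$ for any batch sizes. Thus (i) matches the lower bound of \cite{bull} at every iterate, both for the original EXPLOIT+ and for the version in Corollary \ref{cor:opt}. By Markov's inequality with $p=\log(e/\delta)$, it also gives $r_t\le eC\|f\|(\log(e/\delta)/n_t)^{\nu/d}$ with probability at least $1-\delta$.
\end{remark}

\begin{remark}
In \cite{kim} the density of $P$ is assumed strictly positive. For Mat\'ern kernels we require a positive lower bound, as does \cite{ksy}. This holds for $P_*$ and for every continuous positive density on $\X$. Theorem \ref{thm:se}(i) requires no positivity.
\end{remark}

\section{Conclusion}\label{sec:concl}
We have determined the minimax regret for squared exponential kernels to two terms in the exponent, for randomized as well as deterministic strategies. A single version of EXPLOIT+, whose exploration rule does not depend on the kernel, attains both this rate and the Mat\'ern minimax rate. Two questions about the original algorithms remain open. We do not know whether their acquisition steps recover the factor $2^{1/d}$ that our squared exponential bound loses when $b_t\equiv1$. Nor do we know whether the logarithm in Theorem \ref{thm:matern}(ii) is needed for individual iterates of GP-UCB+ with constant weights.

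\appendix
\section{Proofs}\label{app}
If $x^*$ maximizes $f$, the choice of $x_t$ gives $\mu_{X_{t-1}}(x^*)\le\mu_{X_{t-1}}(x_t)+\beta_t^{1/2}\sigma_{X_{t-1}}(x_t)$. Since $X_{t-1}\supset\Xt_{n_t}$, it follows that
\begin{equation}\label{eq:basic}
r_t\le2\|f-\mu_{X_{t-1}}\|_\infty+\beta_t^{1/2}\sigma_{X_{t-1}}(x_t)
\le\bigl(2\|f\|+\bar\beta^{1/2}\bigr)\|\sigma_{\Xt_{n_t}}\|_\infty .
\end{equation}

\subsection{Squared Exponential Kernels: Reduction to Polynomials}
In this subsection and the next two, constants depend only on $d$ and $\ell$ unless stated otherwise. Let $G(x)=e^{-|x|^2/(2\ell^2)}$, so that $G_0:=e^{-d/(8\ell^2)}\le G\le1$ on $\X$. The functions $G(x)(x/\ell)^\alpha/\sqrt{\alpha!}$, $\alpha\in\mathbb N_0^d$, form an orthonormal basis of $\Hk$ \cite{shs}.

Write each coordinate of $x$ as $(z+z^{-1})/4$ with $|z|=1$. Independent uniform $z_1,\dots,z_d$ then give $x\sim P_*$. Define the rescaled Chebyshev polynomials $\varphi_0=1$ and $\varphi_j=z^j+z^{-j}$ for $j\ge1$, and let $\varphi_\alpha$ be their tensor products. Then $\varphi_\alpha$ is a polynomial in $x$ of total degree $|\alpha|$. These polynomials form an orthogonal basis of $L^2(P_*)$, with
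\begin{equation}\label{eq:cheb}
\|\varphi_\alpha\|_{L^2(P_*)}\ge1,\qquad\|\varphi_\alpha\|_\infty\le2^d.
\end{equation}
Set $\tau=1/(4\ell)$ and $w_\alpha=\tau^{|\alpha|}/\sqrt{\alpha!}$.

\begin{lemma}\label{lem:cheb}
We have $\|G\varphi_\alpha\|\le C/w_\alpha$. Every $v\in\Hk$ has a uniformly convergent expansion $v=G\sum_\alpha c_\alpha(v)\varphi_\alpha$ with $|c_\alpha(v)|\le Cw_\alpha\|v\|$.
\end{lemma}
\begin{proof}
Let $c_\alpha(v)$ be the coefficient of $\varphi_\alpha$ in the $L^2(P_*)$ expansion of $v/G$. This is a bounded functional on $\Hk$. Both its norm and $\|G\varphi_\alpha\|$ factor over coordinates, so it suffices to bound them for $d=1$.

Put $y=x/\ell=\tau(z+z^{-1})$. For $j\ge1$, the explicit formula for Chebyshev polynomials reads
\[
\varphi_j=\sum_{0\le i\le j/2}(-1)^i\frac j{j-i}\binom{j-i}i(y/\tau)^{j-2i}.
\]
Using $\|Gy^l\|=\sqrt{l!}$, $j/(j-i)\le2$, and $(j-i)!^2\le j!\,(j-2i)!$, we obtain
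\[
w_j\|G\varphi_j\|\le2\sum_{0\le i\le j/2}\frac{\tau^{2i}}{i!}\frac{(j-i)!}{\sqrt{j!\,(j-2i)!}}\le2e^{\tau^2}.
\]
For $j=0$ the left side equals one.

By the binomial theorem, $c_j(Gy^l)=\tau^l\binom li$ if $l=j+2i$ for an integer $i\ge0$, and it is zero otherwise. Summing squares over the orthonormal basis gives
\[
\|c_j\|^2=w_j^2\sum_{i\ge0}\frac{\tau^{4i}}{i!^2}\,\frac{j!\,(j+2i)!}{(j+i)!^2}\le w_j^2\sum_{i\ge0}\frac{(4\tau^4)^i}{i!^2},
\]
because $\frac{j!(j+2i)!}{(j+i)!^2}=\prod_{a=1}^i\frac{j+i+a}{j+a}\le\binom{2i}i\le4^i$. Uniform convergence follows from $\sum_\alpha w_\alpha<\infty$.
\end{proof}

Let $\Lambda_n$ consist of $n$ multi-indices with the largest weights $w_\alpha$, with ties broken arbitrarily. Put $\omega_n=\min_{\alpha\in\Lambda_n}w_\alpha$ and $V_n=\operatorname{span}\{\varphi_\alpha:\alpha\in\Lambda_n\}$. The next lemma is the source of the constant $\Gamma$.

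\begin{lemma}\label{lem:count}
As $n\to\infty$, we have $\omega_n=\varrho(n)e^{o(m_n)}$ and $\sum_{\alpha\notin\Lambda_n}w_\alpha\le\varrho(n)e^{o(m_n)}$. For large $n$, all elements of $V_n$ have degree at most $2m_n$.
\end{lemma}
\begin{proof}
For $j=|\alpha|\ge2$, Stirling's formula gives, uniformly in $\alpha$,
\begin{equation}\label{eq:stirling}
-\log w_\alpha=\tfrac j2\log j-j\,\psi(\alpha/j)+\mathcal O(\log j),\qquad
\psi(u)=\log\tau+\tfrac12-\tfrac12\sum_iu_i\log u_i.
\end{equation}
The function $\psi$ is continuous on the simplex $\Delta=\{u\ge0:\sum_iu_i=1\}$. For $u$ uniform on $\Delta$, we have $\E[-\sum_iu_i\log u_i]=\sum_{j=2}^d1/j$. This is trivial for $d=1$, and otherwise follows from $u_i\sim\mathrm{Beta}(1,d-1)$. Hence the mean of $\psi$ is $\log\Gamma$.

Write $m=m_n$, fix $c\in\R$, and let $\mathcal A_c=\{\alpha:w_\alpha\ge(e^c/\sqrt m)^m\}$. Parametrize the degree by $j=m(1+y/\log m)$, and fix $Y>2\max|\psi-c|$. By \eqref{eq:stirling}, uniformly for $|y|\le Y$, membership in $\mathcal A_c$ is equivalent to
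\begin{equation}\label{eq:member}
y\le2\bigl(\psi(\alpha/j)-c\bigr)+o(1).
\end{equation}
Replacing $\psi$ in \eqref{eq:stirling} by its minimum or maximum gives upper and lower bounds that are eventually increasing in $j$. So, for large $n$, the set $\mathcal A_c$ contains all indices with $y<-Y$ and none with $y>Y$. The indices with $y<-Y$ number
\[
\frac{m^d}{d!}\Bigl(1-\frac{dY+o(1)}{\log m}\Bigr).
\]

There are $(2Y+o(1))m/\log m$ degrees with $|y|\le Y$, and each has $(1+o(1))m^{d-1}/(d-1)!$ indices. The empirical distribution of $(y,\alpha/j)$ over these indices converges weakly to the uniform distribution on $[-Y,Y]\times\Delta$. The graph of $2(\psi-c)$ is a null set for this limit. The fraction of these indices satisfying \eqref{eq:member} therefore tends to $(Y+2(\log\Gamma-c))/(2Y)$. Adding the two counts and using $m^d/d!=n$, we find
\[
\#\mathcal A_c=n\Bigl(1+\frac{2d(\log\Gamma-c)+o(1)}{\log m}\Bigr).
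\]
For large $n$, this exceeds $n$ if $c<\log\Gamma$ and is less than $n$ if $c>\log\Gamma$. This proves the formula for $\omega_n$. For $c<\log\Gamma$ it also gives $\Lambda_n\subset\mathcal A_c$, and hence the degree bound.

Finally, the indices outside $\Lambda_n$ with $|\alpha|\le2m$ have total weight at most $(2m+1)^d\omega_n$. By \eqref{eq:stirling}, those with $|\alpha|>2m$ have total weight at most $(C/\sqrt m)^{2m}\le\varrho(n)$ for large $n$.
\end{proof}

Differentiating $m\mapsto m\log(\Gamma/\sqrt m)$ shows that
\begin{equation}\label{eq:regular}
n'=n\bigl(1+o(1/\log n)\bigr)\quad\Longrightarrow\quad\varrho(n')=\varrho(n)e^{o(m_n)}.
\end{equation}

Call a finite set $X$ \emph{$K$-norming} for a space $W$ if $\|q\|_\infty\le K\max_X|q|$ for all $q\in W$. We claim that
\begin{equation}\label{eq:normtosigma}
X\text{ is $K$-norming for }V_N\quad\Longrightarrow\quad\|\sigma_X\|_\infty\le(1+K)\varrho(N)e^{o(m_N)}.
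\end{equation}
Indeed, let $v\in\Nul_X$ with $\|v\|\le1$. By Lemmas \ref{lem:cheb} and \ref{lem:count}, there is $q\in V_N$ with $\|v/G-q\|_\infty\le\epsilon$, where $\epsilon=\varrho(N)e^{o(m_N)}$ does not depend on $v$. Then $|q|\le\epsilon$ on $X$, so $\|v\|_\infty\le\|v/G\|_\infty\le(1+K)\epsilon$. Now apply \eqref{eq:power}.

\begin{lemma}\label{lem:vertex}
Let $P$ have a Lebesgue density, and let $W$ be a space of polynomials of dimension $D\le n$. Suppose that $P(|q|\le\|q\|_\infty/K)\le\eta$ for every nonzero $q\in W$. Then $\Xt_n$ fails to be $K$-norming for $W$ with probability at most $2^D\binom nD\eta^{n-D}$.
\end{lemma}
\begin{proof}
The case $D=0$ is trivial. Otherwise, almost surely, interpolation from $W$ at any $D$ of the points is uniquely solvable, because its determinant is a nonzero polynomial in those points. Hence $\{q\in W:\max_{\Xt_n}|q|\le1\}$ is a bounded polytope, and the convex function $\|q\|_\infty$ attains its maximum over this polytope at a vertex.

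If the norming property fails, some vertex $q$ has $\|q\|_\infty>K$. This vertex takes values $\pm1$ at $D$ of the points. There are $2^D\binom nD$ choices of their indices and signs. For each choice, the interpolant $q$ is independent of the other $n-D$ points. If $\|q\|_\infty>K$, these points all satisfy $|q|\le1$ with conditional probability at most $\eta^{n-D}$. A union bound completes the proof.
\end{proof}

\subsection{Squared Exponential Kernels: Upper Bounds}
\begin{proof}[Proof of Proposition \ref{prop:se}(i)]
First let $d\ge2$. We use the Remez inequality of Brudnyi and Ganzburg \cite{bg}: for a polynomial $q$ and a measurable set $E\subset\X$ of positive volume,
\[
\|q\|_\infty\le\bigl(4d/\operatorname{vol}E\bigr)^{\deg q}\sup_E|q|.
\]
Fix $\delta\in(0,1)$, and put $N=\lfloor(1-\delta)n\rfloor$ and $\eta=(4e)^{-1/\delta}$. By absolute continuity, there is $\lambda\in(0,1)$ such that $\operatorname{vol}E\le\lambda$ implies $P(E)\le\eta$. Let $K=(4d/\lambda)^{2m_n}$. For large $n$ and nonzero $q\in V_N$, the Remez inequality shows that $\{|q|\le\|q\|_\infty/K\}$ has volume at most $\lambda$.

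By Lemma \ref{lem:vertex}, the set $\Xt_n$ is $K$-norming for $V_N$ except with probability at most $4^n\eta^{\delta n}=e^{-n}$. Since $\sigma_{\Xt_n}\le1$, \eqref{eq:normtosigma} gives
\[
\E\|\sigma_{\Xt_n}\|_\infty\le(1+K)\varrho(N)e^{o(m_n)}+e^{-n}.
\]
Here $\log K=\mathcal O(m_n)$ for fixed $\delta$ and $P$, and $m_n\log m_n=o(n)$. Therefore
\[
\limsup_{n\to\infty}\frac{\log\E\|\sigma_{\Xt_n}\|_\infty}{m_n\log m_n}\le-\frac12(1-\delta)^{1/d}.
\]
Letting $\delta\to0$ proves the claim.

Now let $d=1$, and take $v\in\Nul_{\Xt_n}$ with $\|v\|\le1$. By the basis expansion and the Cauchy--Schwarz inequality, $g=v/G$ extends to an entire function with $|g(\zeta)|\le e^{|\zeta|^2/(2\ell^2)}$. Almost surely the $n$ points are distinct. They are zeros of $g$ in an interval of length one, so the interpolation remainder formula gives $\|g\|_\infty\le\|g^{(n)}\|_\infty/n!$. Cauchy's estimate on circles of radius $\sqrt n$ bounds this by $n^{-n/2}e^{Cn}=\varrho(n)^{1-o(1)}$.
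\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:se}(ii)]
Take $n$ large, and put
\[
m=m_n,\qquad n'=\lceil n/\log^2n\rceil,\qquad N=n-n',\qquad D_0=n/\log^{d+4}n.
\]
We show that the first $N$ points control all but $D_0$ directions of $V_N$, and that the last $n'$ points control the remaining directions.

\emph{Step 1: Few small singular values.} Consider the square matrix $M=(\varphi_\alpha(\tilde x_i))_{i\le N,\,\alpha\in\Lambda_N}$. Its determinant is a Laurent polynomial with integer coefficients in $Nd$ independent variables, each uniform on the unit circle. It is not identically zero, since the $\varphi_\alpha$ are linearly independent.

By Jensen's formula, the average of the log-modulus of a Laurent polynomial over one variable is at least the log-modulus of its leading coefficient in that variable. Applying this to each variable in turn leaves a nonzero integer. Hence
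\[
\E\log|\det M|\ge0.
\]
The singular values $s_i$ of $M$ are at most $H:=2^dN$ by \eqref{eq:cheb}. Let $D$ be the number of them smaller than $e^{-\sqrt m}$. Then
\[
\sqrt m\,D\le\sum_{i=1}^N\log(H/s_i)=N\log H-\log|\det M|,
\]
so $\E D\le N\log H/\sqrt m\le D_0/2$ for large $n$.

Each point contributes one positive semidefinite rank-one term to $M^\top M$. By eigenvalue interlacing, changing one point changes $D$ by at most one. The bounded differences inequality \cite{mcd} then gives $\Prob(D\ge\E D+y)\le e^{-2y^2/N}$ for $y>0$. Thus
\begin{equation}\label{eq:fail1}
\Prob(D>D_0)\le\exp\bigl(-D_0^2/(2n)\bigr).
\end{equation}

\emph{Step 2: A small-value estimate.} Let $q\in V_N$ with $\|q\|_\infty=1$. Put $J=\lceil2m\rceil$, $J'=(d+1)J$, and $r=1-1/\log n$. The function $F(z)=(z_1\cdots z_d)^Jq(x(z))$ is a polynomial in $z$ of total degree at most $J'$. On the torus, $|F|=|q|\le1$, with equality at some point $z^0$.

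Apply the maximum principle to $\zeta^{-J'}F(\zeta z^0)$ on $\{|\zeta|\ge r\}\cup\{\infty\}$. It gives a point $\zeta$ with $|\zeta|=r$ and $|F(\zeta z^0)|\ge r^{J'}$. Let $\mathcal P$ be the product Poisson measure on the torus associated with $\zeta z^0$. Its density with respect to the uniform distribution is at most $(2/(1-r))^d$. Since $\log|F|$ is subharmonic in each variable,
\[
J'\log r\le\int\log|F|\,d\mathcal P\le(2J'\log r)\,\mathcal P\bigl(|F|\le r^{2J'}\bigr).
\]
Hence $\mathcal P(|F|>r^{2J'})\ge1/2$. With $K=r^{-2J'}=e^{o(m)}$, we conclude that every nonzero $q\in V_N$ satisfies
\begin{equation}\label{eq:smallball}
P_*\bigl(|q|\le\|q\|_\infty/K\bigr)\le1-\kappa,\qquad\kappa=\tfrac12(2\log n)^{-d}.
\end{equation}

\emph{Step 3: The remaining directions.} Condition on the first $N$ points, and suppose that $D\le D_0$. Identify elements of $V_N$ with their coefficient vectors. Let $W\subset V_N$ be spanned by the right singular vectors of the $D$ small singular values. By Lemma \ref{lem:vertex} and \eqref{eq:smallball}, the last $n'$ points are $K$-norming for $W$ except with probability at most
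\begin{equation}\label{eq:fail2}
(2n)^{D_0}e^{-\kappa(n'-D_0)}\le\exp\bigl(-cn/\log^{d+2}n\bigr).
\end{equation}

Suppose that they are $K$-norming. Let $q\in V_N$ have coefficient vector $a$ and satisfy $|q|\le1$ on $\Xt_n$. Decompose $a=a'+a''$ with $a'\in W$ and $a''\perp W$, and write $q=q'+q''$ accordingly. Since $Ma'\perp Ma''$,
\[
e^{-\sqrt m}|a''|\le|Ma''|\le|Ma|\le\sqrt N.
\]
Therefore $\|q''\|_\infty\le2^d\sqrt N|a''|\le He^{\sqrt m}$. It follows that $|q'|\le1+He^{\sqrt m}$ at the last $n'$ points, and so
\[
\|q\|_\infty\le(K+1)\bigl(1+He^{\sqrt m}\bigr)=e^{o(m)}.
\]
Thus $\Xt_n$ is $e^{o(m)}$-norming for $V_N$. By \eqref{eq:normtosigma} and \eqref{eq:regular}, $\|\sigma_{\Xt_n}\|_\infty\le\varrho(n)e^{o(m)}$.

For large $n$, the bounds \eqref{eq:fail1} and \eqref{eq:fail2} sum to at most $\exp(-n^{3/4})$. If $d\ge2$, this is eventually smaller than $\varrho(n)$. Since $\sigma_{\Xt_n}\le1$, the bound in expectation follows.
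\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:se}]
Combine \eqref{eq:basic} with Proposition \ref{prop:se}.
\end{proof}

\subsection{Squared Exponential Kernels: Minimax Regret}
\begin{proof}[Proof of Theorem \ref{thm:minimax}]
By Proposition \ref{prop:se}(ii), there is a set $X$ of $N$ points with $\|\sigma_X\|_\infty\le\varrho(N)e^{o(m_N)}$. Querying $X$ and recommending a maximizer of $\mu_X$ gives regret at most $2B\|\sigma_X\|_\infty$. This proves the upper bound.

For the lower bound, take $N$ large and fix a strategy. Extend it arbitrarily to data that are inconsistent with $\|f\|\le B$, and treat its recommendation $\hat x$ as an $(N+1)$-st query.

\emph{Step 1: The prior.} Put $\delta=1/\log^2N$ and $D=\lceil(N+1)/(1-\delta)\rceil$, so that $D-N-1\ge\delta D$. Define
\[
\Phi(x)=\bigl(G(x)\varphi_\alpha(x)\bigr)_{\alpha\in\Lambda_D},\qquad g(x)=\xi\cdot\Phi(x),
\]
where $\xi$ is a standard Gaussian vector in $\R^D$, independent of the random seed of the strategy. By Lemma \ref{lem:cheb}, $\|g\|\le C_1D^2/\omega_D$ whenever $\max_\alpha|\xi_\alpha|\le D$. We run the strategy on $f=\epsilon g$, where $\epsilon=B\omega_D/(C_1D^2)$. A Gaussian tail bound, Lemma \ref{lem:count}, and \eqref{eq:regular} give
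\begin{equation}\label{eq:prior}
\Prob(\|f\|>B)\le2De^{-D^2/2},\qquad\epsilon=B\varrho(N)e^{o(m_N)}.
\end{equation}

In the angle variables, $g/G$ is a trigonometric polynomial of degree at most $2m_D$. By Bernstein's inequality, its supremum norm is at most twice its maximum modulus on a fixed grid of at most $Cm_D^d=\mathcal O(D)$ points. At each point, its variance is at most $4^dD$. A union bound gives
\begin{equation}\label{eq:sup}
\Prob(\|g\|_\infty>R)\le\tfrac14,\qquad R=C_2\sqrt{D\log D}\ge1.
\end{equation}

\emph{Step 2: The posterior.} Let $\mathcal F$ be generated by the seed and the $N+1$ observations. Let $\Pi$ be the orthogonal projection of $\R^D$ onto the span of the vectors $\Phi(x)$ at the queried points. Given $\mathcal F$, the vector $\xi$ is Gaussian with covariance $I-\Pi$. This follows by induction, since each query is determined by the past and reveals one linear functional of $\xi$.

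By orthogonality and \eqref{eq:cheb}, $\int(a\cdot\Phi)^2dP_*\ge G_0^2|a|^2$ for all $a\in\R^D$. Summing over an orthonormal basis of the range of $I-\Pi$ yields
\[
\int|(I-\Pi)\Phi|^2\,dP_*\ge G_0^2\delta D.
\]
Let $y$ be the first point of a fixed dense sequence in $\X$ with $|(I-\Pi)\Phi(y)|^2\ge G_0^2\delta D/2$. Then $y$ is $\mathcal F$-measurable. Given $\mathcal F$, the value $g(y)$ is Gaussian with variance $s^2\ge G_0^2\delta D/2$.

\emph{Step 3: A missed maximum.} Let $\mathcal E$ be the event that $\Prob(\|g\|_\infty\le R\mid\mathcal F)>1/2$. By \eqref{eq:sup} and Markov's inequality, $\Prob(\mathcal E)\ge1/2$. On $\mathcal E$ we have $g(\hat x)\le R$, because $g(\hat x)$ is $\mathcal F$-measurable. Also on $\mathcal E$, the conditional mean of $g(y)$ is at least $-R$, because it equals the conditional median. So, on $\mathcal E$, with $Z$ standard normal,
\[
\Prob\bigl(g(y)-g(\hat x)\ge R\mid\mathcal F\bigr)\ge\Prob\Bigl(Z\ge\frac{3R}{G_0\sqrt{\delta D/2}}\Bigr)\ge\exp(-C\log^3N).
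\]
The last step uses $R^2/(\delta D)=\mathcal O(\log^3N)$. Subtracting the much smaller probability in \eqref{eq:prior} and enlarging $C$, we obtain
\[
\Prob\bigl(\|f\|\le B\ \text{and}\ f^*-f(\hat x)\ge\epsilon\bigr)\ge\exp(-C\log^3N).
\]
By Fubini's theorem, some fixed $f$ with $\|f\|\le B$ has regret at least $\epsilon$ with at least this probability over the seed. Regret is nonnegative and $\log^3N=o(m_N)$, so its expected regret is at least $B\varrho(N)e^{-o(m_N)}$.
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:opt}]
Here $n_t\sim t\log^2t$, so $N_t=n_t(1+\mathcal O(1/\log^2n_t))$. By \eqref{eq:regular}, $\varrho(n_t)=\varrho(N_t)\exp(o(N_t^{1/d}))$. The upper bounds now follow from Theorems \ref{thm:se}(ii) and \ref{thm:minimax}, with the Borel--Cantelli lemma for the almost sure statement. The lower bound holds because $x_t$ is a recommendation based on at most $N_t$ evaluations.
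\end{proof}

\subsection{Mat\'ern Kernels: Localization}
In this subsection and the next, $\lesssim$ hides constants that depend only on $d,\nu,\ell,c_P$. Let $s=\nu+d/2$. On $\R^d$, the space $\Hk$ is $H^s(\R^d)$, with
\[
\|v\|^2=c\int(2\nu/\ell^2+|\xi|^2)^s|\hat v(\xi)|^2d\xi;
\]
see \cite{wendland}. We extend $f$ to $\R^d$ with the same norm and work in this space. This does not change $\mu_X$ or $\sigma_X$ on $\X$.

Let $|v|_{s,A}$ be the Sobolev--Slobodeckij seminorm of order $s$ on an open set $A$. We use the following standard facts; see \cite[Chapter 3]{mclean} for background.
\begin{enumerate}
\item[(S1)] We have $\|v\|^2\asymp\|v\|_{L^2}^2+|v|_{s,\R^d}^2$ and $|v|^2_{s,\R^d}\asymp\int|\xi|^{2s}|\hat v|^2$. Under dilations, $|v(x+r\,\cdot)|_{s,A}=r^\nu|v|_{s,x+rA}$, and $\|v(\cdot/r)\|\le r^{-\nu}\|v\|$ for $r\le1$.
\item[(S2)] If the sets $A_i$ have bounded overlap, then $\sum_i|v|_{s,A_i}^2\lesssim\|v\|^2$. If the supports of the $v_i$ have bounded overlap, then $\|\sum_iv_i\|^2\lesssim\sum_i\|v_i\|^2$. Both follow from pointwise inequalities for the integrands of the seminorms.
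\item[(S3)] For a fixed ball or annulus $A$ and a fixed $\phi\in C_c^\infty(A)$, we have $\|\phi v\|\lesssim\|v\|_{L^2(A)}+|v|_{s,A}$.
\item[(S4)] If $v$ is supported in a ball of radius $r$, then $\|v\|_{L^2}\lesssim r^s|v|_{s,\R^d}$.
\item[(S5)] If $u$ has compact support at positive distance from the support of $v$, then
\[
|\langle u,v\rangle|\lesssim\iint|u(y)|\,|v(z)|\,|y-z|^{-d-2s}\,dy\,dz.
\]
This is the off-diagonal kernel bound for a symbol of order $2s$ \cite[Chapter VI, \S4]{stein}.
\end{enumerate}

Let $\mathcal D_j$ be the dyadic partition of $\X$ into cubes of side $2^{-j}$, and let $Q_j(x)\in\mathcal D_j$ contain $x$. Fix an integer $M$ with the following property: if a finite set meets each of the $M^d$ congruent subcubes of a cube $Q$, then every polynomial $q$ of degree at most $\lceil\nu\rceil$ satisfies $|q|\ge\frac12\sup_Q|q|$ at some point of the set in $Q$. Such an $M$ exists by scaling, because on the unit cube the Lipschitz constant of $q$ is at most a constant times its supremum norm.

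Call a dyadic cube \emph{filled} if $\Xt_n$ meets all its $M^d$ subcubes, and \emph{unfilled} otherwise. A given cube in $\mathcal D_j$ is unfilled with probability at most
\begin{equation}\label{eq:unfilled}
\eta_j=M^d\exp\bigl(-c_PM^{-d}\,n\,2^{-dj}\bigr).
\end{equation}
Let $L(x)<\infty$ be the smallest $j\ge0$ for which $Q_j(x)$ is unfilled.

Put $R=\sqrt d$, and fix $\chi\in C_c^\infty(\{|y|<2R\})$ equal to one on $\{|y|\le R\}$. Given $x\in\X$, write $L=L(x)$, $\chi_j(y)=\chi(2^j(y-x))$, and $B_j=\{|y-x|<2R\,2^{-j}\}$. If $L=0$, set $\phi_0=1$. Otherwise, set
\[
\phi_0=1-\chi_1,\qquad\phi_j=\chi_j-\chi_{j+1}\quad(1\le j<L),\qquad\phi_L=\chi_L.
\]
These functions sum to one. For $j\ge1$, $\phi_j$ is supported in $B_j$. For $j<L$, it vanishes on $\{|y-x|\le R\,2^{-j-1}\}$. Finally, $\phi_L=1$ on $Q_L(x)$.

\begin{lemma}\label{lem:stable}
Let $\gamma=\frac12\min\{\nu,1\}$. For every $x\in\X$, $v\in\Nul_{\Xt_n}$, and $y\in Q_L(x)$,
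\begin{gather}
\sum_{j=0}^L\|\phi_jv\|^2\lesssim\|v\|^2,\label{eq:stable}\\
|v(x)|\lesssim2^{-\nu L}\|v\|,\qquad|v(x)-v(y)|\lesssim2^{-\nu L}\bigl(2^L|x-y|\bigr)^\gamma\|v\|.\label{eq:holder}
\end{gather}
\end{lemma}
\begin{proof}
For $L=0$, only the embedding $H^s\subset C^\gamma$ is needed, so assume $L\ge1$. Let $E_j$ be the error of best uniform approximation of $v$ on $B_j$ by polynomials of degree at most $\lceil\nu\rceil$. In the Fourier inversion formula for $v$, replace $e^{i\xi\cdot(y-x)}$ by its Taylor polynomial of that degree when $|\xi|\le2^j$, and by zero otherwise. This gives
\[
E_j\lesssim\int|\hat v(\xi)|\min\{1,(2^{-j}|\xi|)^{\nu+1}\}\,d\xi.
\]
Let $h(t)=\min\{t,t^{-\nu}\}$. The Cauchy--Schwarz inequality and polar coordinates yield
\[
E_j^2\lesssim2^{-2\nu j}\int|\hat v|^2|\xi|^{2s}h(2^{-j}|\xi|)\,d\xi\ \int_0^\infty\frac{\min\{1,t^{2\nu+2}\}}{t^{2\nu+1}h(t)}\,dt.
\]
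The last integral is finite, and $\sum_jh(2^{-j}|\xi|)\lesssim1$. Hence $\sum_{j\ge0}2^{2\nu j}E_j^2\lesssim\|v\|^2$.

For $j<L$, the cube $Q_j(x)\subset B_j$ is filled. The best approximant is bounded by $E_j$ on $\Xt_n\cap Q_j(x)$, where $v$ vanishes. It is thus bounded by $2E_j$ on $Q_j(x)$, and by $CE_j$ on $B_j$, which lies in a fixed dilate of that cube. So $\|v\|_{L^\infty(B_j)}\lesssim E_j$ for $j<L$. Since $B_L\subset B_{L-1}$, we obtain
\begin{equation}\label{eq:hardy}
\sum_{j=0}^L2^{2\nu j}\|v\|^2_{L^\infty(B_j)}\lesssim\|v\|^2.
\end{equation}

Let $A_j=\{R\,2^{-j-2}<|y-x|<2R\,2^{-j}\}$ for $1\le j<L$, and let $A_L=B_L$. These sets have bounded overlap. Rescaling (S3) by means of (S1) gives
\[
\|\phi_jv\|\lesssim2^{\nu j}\|v\|_{L^\infty(B_j)}+|v|_{s,A_j},\qquad1\le j\le L.
\]
Also, $\|\phi_0v\|\le\|v\|+\|\chi_1v\|\lesssim\|v\|$. Now \eqref{eq:stable} follows from \eqref{eq:hardy} and (S2).

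The function $w=(\phi_Lv)(x+2^{-L}\cdot)$ is supported in a fixed ball, and $|w|_{s,\R^d}\lesssim2^{-\nu L}\|v\|$ by (S1) and \eqref{eq:stable}. By (S4), $\|w\|\lesssim2^{-\nu L}\|v\|$. Applying the embedding $H^s\subset C^\gamma$ to $w$ proves \eqref{eq:holder}.
\end{proof}

The next lemma shows that the posterior covariance with $x$ is concentrated near $x$, uniformly over all enlargements of the design.

\begin{lemma}\label{lem:decay}
There is $\theta=\theta(d,\nu,\ell)>0$ with the following property. Let $X\supset\Xt_n$ be finite, let $x\in\X$, and let $u$ be the orthogonal projection of $k(\cdot,x)$ onto $\Nul_X$. Then
\[
\|\phi_ju\|\lesssim2^{-\nu L}\,2^{-\theta(L-j)},\qquad0\le j\le L.
\]
\end{lemma}
\begin{proof}
By \eqref{eq:power} and \eqref{eq:holder}, $\|u\|=\sigma_X(x)\lesssim2^{-\nu L}$. This settles the case $L=0$. Otherwise, write $u_j=\phi_ju$ and $a_j=\|u_j\|$. We first claim that
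\begin{equation}\label{eq:almost}
|\langle u_i,u_j\rangle|\lesssim2^{-(j-i)}a_ia_j,\qquad i<j.
\end{equation}
For $j\le i+2$, this is the Cauchy--Schwarz inequality. For $j\ge i+3$, the supports are at distance at least $R\,2^{-i-2}$. Then (S5) and the Cauchy--Schwarz inequality give
\[
|\langle u_i,u_j\rangle|\lesssim2^{i(2s+d/2)}\|u_i\|_{L^2}\|u_j\|_{L^1}.
\]
By (S4), $\|u_j\|_{L^1}\lesssim2^{-j(s+d/2)}a_j$ and $\|u_i\|_{L^2}\lesssim2^{-is}a_i$; for $i=0$ the latter follows from (S1). The product is at most a constant times $2^{-(j-i)(s+d/2)}a_ia_j$. Since $s+d/2>1$, \eqref{eq:almost} follows.

For $0\le J<L$, let $U_J=\sum_{i\le J}u_i=(1-\chi_{J+1})u$. This function lies in $\Nul_X$ and vanishes at $x$, so $\langle U_J,u\rangle=U_J(x)=0$. By \eqref{eq:almost} and $2a_ia_j\le a_i^2+a_j^2$,
\[
\|U_J\|^2=-\sum_{i\le J<j}\langle u_i,u_j\rangle\lesssim\sum_{i=0}^L2^{-|i-J|}a_i^2.
\]
For $j<J$ we have $\phi_j\chi_{J+1}=0$, and hence $\phi_jU_J=u_j$. Apply \eqref{eq:stable} to $U_J$ and add $a_J^2$ to both sides. This gives
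\[
\sum_{j\le J}a_j^2\le C_1\sum_{i=0}^L2^{-|i-J|}a_i^2,\qquad0\le J<L,
\]
with $C_1=C_1(d,\nu,\ell)\ge1$.

Let $\lambda=1+1/(14C_1)\le3/2$. Multiply the last inequality by $\lambda^{L-1-J}$ and sum over $J$. Since $\sum_{l\in\mathbb Z}(3/4)^{|l|}=7$, we get
\[
\sum_{j=0}^L\frac{\lambda^{L-j}-1}{\lambda-1}\,a_j^2\le7C_1\sum_{i=0}^L\lambda^{L-i}a_i^2.
\]
As $7C_1(\lambda-1)=1/2$, this rearranges to $\sum_j\lambda^{L-j}a_j^2\le2\sum_ja_j^2$. By \eqref{eq:stable}, the right side is at most a constant times $\|u\|^2$. The lemma follows with $2^{2\theta}=\lambda$.
\end{proof}

\subsection{Mat\'ern Kernels: Error and Regret Bounds}
We use the elementary bound
\begin{equation}\label{eq:sum}
\sum_{L\ge0}2^{-aL}\exp(-b\,2^{-dL})\le C_{a,d}\,b^{-a/d},\qquad a,b>0,
\end{equation}
which follows by splitting the sum at $2^{dL}=b$.

\begin{proof}[Proof of Proposition \ref{prop:matern}]
For $Q\in\mathcal D_j$ with $j\ge1$, let $f_Q$ be the orthogonal projection of $f$ onto the closed subspace of functions supported within distance $2R\,2^{-j}$ of $Q$. For $j=0$, let $f_\X=f$. At each level the supports have bounded overlap, so (S2) gives
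\[
\sum_{Q\in\mathcal D_j}\|f_Q\|^2=\Bigl\langle f,\sum_{Q\in\mathcal D_j}f_Q\Bigr\rangle\lesssim\|f\|\Bigl(\sum_{Q\in\mathcal D_j}\|f_Q\|^2\Bigr)^{1/2}.
\]
Hence, uniformly in $j\ge0$ and $p\ge2$,
\begin{equation}\label{eq:energy}
\Bigl(\sum_{Q\in\mathcal D_j}\|f_Q\|^p\Bigr)^{1/p}\lesssim\|f\|.
\end{equation}
The numbers $\|f_Q\|$ are deterministic.

Let $X$, $x$, $u$, and $L=L(x)$ be as in Lemma \ref{lem:decay}. Then $f(x)-\mu_X(x)=\langle f,u\rangle$, and the support of $\phi_j$ gives $\langle f,\phi_ju\rangle=\langle f_{Q_j(x)},\phi_ju\rangle$. Therefore
\begin{equation}\label{eq:pointwise}
|f(x)-\mu_X(x)|\le C\,2^{-\nu L}\sum_{j=0}^L2^{-\theta(L-j)}\|f_{Q_j(x)}\|.
\end{equation}

For integers $0\le j\le L$, let $Y_{j,L}$ be the largest value of $\|f_Q\|$ over those $Q\in\mathcal D_j$ that contain an unfilled cube of $\mathcal D_L$. Set $Y_{j,L}=0$ if there is no such $Q$. Since $Q_{L(x)}(x)$ is unfilled, \eqref{eq:pointwise} implies
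\[
\|f-\mu_X\|_\infty\le Z_n:=C\sum_{L\ge0}2^{-\nu L}\sum_{j=0}^L2^{-\theta(L-j)}Y_{j,L}
\]
for every finite $X\supset\Xt_n$.

A given $Q\in\mathcal D_j$ contains an unfilled cube of $\mathcal D_L$ with probability at most $2^{d(L-j)}\eta_L$. Bounding the maximum in $Y_{j,L}^p$ by a sum and using \eqref{eq:energy}, we obtain for $p\ge2$
\[
(\E Y_{j,L}^p)^{1/p}\lesssim\|f\|\,2^{d(L-j)/p}\,\eta_L^{1/p}.
\]
Let $p\ge p_0:=\max\{2,2d/\theta\}$, so that $\theta-d/p\ge\theta/2$. Minkowski's inequality, \eqref{eq:unfilled}, and \eqref{eq:sum} give
\[
(\E Z_n^p)^{1/p}\lesssim\|f\|\sum_{L\ge0}2^{-\nu L}\exp\bigl(-c_PM^{-d}(n/p)2^{-dL}\bigr)\lesssim\|f\|(p/n)^{\nu/d}.
\]
For $1\le p<p_0$, bound the $L^p$ norm by the $L^{p_0}$ norm.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:matern}]
Write $\varsigma_t=\sigma_{X_{t-1}}(x_t)$. By \eqref{eq:basic} and Proposition \ref{prop:matern},
\begin{equation}\label{eq:final}
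r_t\le2Z_{n_t}+\beta_t^{1/2}\varsigma_t.
\end{equation}
Taking $\beta_t=0$ proves (i).

By \eqref{eq:power} and \eqref{eq:holder}, $\sigma_{\Xt_n}(x)\lesssim2^{-\nu L(x)}$. Hence
\[
\E\|\sigma_{\Xt_n}\|_\infty\lesssim\sum_{L\ge0}2^{-\nu L}\min\{1,2^{dL}\eta_L\}\lesssim\bigl(\log(2n)/n\bigr)^{\nu/d}.
\]
For the last step, note that $2^{dL}\eta_L\lesssim n^{-\nu/d}$ when $2^{dL}\le cn/\log(2n)$ with $c$ small enough, and that the remaining terms are bounded by a geometric series. Together with \eqref{eq:final}, this proves the first claim in (ii).

For the second claim, let $b_t\equiv1$ and $n=T$, so that $X_{t-1}\supset\Xt_n$ for all $t>T$. The cubes $Q_{L(x)}(x)$, $x\in\X$, are the maximal unfilled dyadic cubes, and they partition $\X$. Fix one of them, $Q\in\mathcal D_L$. If $t>T$ and $x_t\in Q$, then $\varsigma_t\le C2^{-\nu L}$. If an earlier iterate $x_{t'}$ also lies in $Q$, then every element of $\Nul_{X_{t-1}}$ vanishes at $x_{t'}$, and \eqref{eq:holder} gives
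\[
\varsigma_t\lesssim2^{-\nu L}\bigl(2^L|x_t-x_{t'}|\bigr)^\gamma.
\]
So, for $0<y\le C$, the iterates $x_t\in Q$ with $t>T$ and $\varsigma_t>y2^{-\nu L}$ are at mutual distance at least $cy^{1/\gamma}2^{-L}$. By a volume comparison, their number is at most a constant times $y^{-d/\gamma}$. With $p=2d/\gamma$, it follows that
\[
\sum_{t>T:\ x_t\in Q}\varsigma_t^p\lesssim2^{-\nu pL}\int_0^Cy^{p-1-d/\gamma}\,dy\lesssim2^{-\nu pL}.
\]
Sum over the cubes of the partition and take expectations. Since $\nu p>d$, \eqref{eq:sum} gives
\[
\E\sum_{t>T}\varsigma_t^p\lesssim\sum_{L\ge0}2^{dL}\eta_L\,2^{-\nu pL}\lesssim T^{1-\nu p/d}.
\]
By Jensen's inequality, $T^{-1}\sum_{t=T+1}^{2T}\E\varsigma_t\lesssim T^{-\nu/d}$. Averaging \eqref{eq:final} over $T<t\le2T$ and using $\E Z_{n_t}\lesssim\|f\|T^{-\nu/d}$ completes the proof.
\end{proof}

\end{document}
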